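# Inference for High Dimensional Censored Quantile Regression: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Censored quantile regression describes how predictors affect different parts of a survival distribution. For high dimensional predictors, Fei, Zheng, Hong and Li proposed averaging low dimensional fits over random sample splits. Their main theorem states that the normalized error of this estimator converges weakly to a mean zero Gaussian process. We show that the theorem is false as printed, and we give a short proof of a corrected version. Under the original conditions, one induction along the quantile grid gives a uniform linear representation, and one third moment bound gives tightness. The Gaussian limit follows when the split-averaged influence function is asymptotically non-random, has a convergent covariance and has negligible bias. Three counterexamples explain these requirements. The full range of dimensions and model sizes is retained.

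## 1 Introduction

A genetic variant may matter greatly to patients who die early and very little to long-term survivors. Fei, Zheng, Hong and Li (2023), hereafter FZHL, studied such effects for about 2,000 variants in 674 lung cancer patients. Their estimator, Fused-HDCQR, selects variables on half of the sample, fits a censored quantile regression (CQR) on the other half, and averages over splits. Its confidence intervals rest on their Theorem 3, which asserts a mean zero Gaussian limit under seven conditions, (A1)–(A7).

The underlying sequential estimator is due to Peng and Huang (2008). Volgushev, Wagener and Dette (2012) gave a uniform Bahadur representation for censored quantile processes, and Zheng, Peng and He (2018) developed a penalized estimator in high dimensions. FZHL first prove consistency in a model of growing size, then prove weak convergence in that model, and finally compare the fused estimator with an oracle. The closest later analysis is that of He, Pan, Tan and Zhou (2022), who treat a kernel smoothed estimator through consistency, a representation of the integrated error, and product integration. Huang, Ma, Zhang and Zheng (2026) study a smoothed one-step estimator. Neither of these two papers treats the unsmoothed estimator averaged over splits.

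Other results on repeated splitting assume that what is learned from the splits stabilizes. Wang, He and Xu (2020) and Vazquez and Nan (2023) impose such conditions in linear and generalized linear models, and Fava (2025) does so for general estimating equations. Without stability, non-normal limits occur in bagging (Bühlmann and Yu, 2002) and cross-fitting (He and Yan, 2026). FZHL require only that the selected model be small and contain the true one with high probability.

That requirement is too weak. In Example 1, (A1)–(A7) hold and the limit is not Gaussian, so **the printed theorem cannot be proved**. We prove a linear representation and tightness under (A1)–(A7), and the Gaussian conclusion under an added condition (A8). We strengthen none of the original conditions on moments, smoothness, dimension or model size.

The proof is shorter for three reasons. First, we center the convex objective at the solution of the linearized equations. The classical convexity argument (see Hjort and Pollard, 1993) then gives existence, consistency and the representation in the same induction. Second, we never solve the linearized equations, so product integrals do not appear. Third, on a grid with spacing of order $1/n$, third moments suffice for Kolmogorov's tightness criterion. Moment bounds survive averaging, whatever the dependence between splits.

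Section 2 defines the estimator, Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. The main proofs are in Appendix A and the three supporting lemmas are in Appendix B.

## 2 Model and Method

### 2.1 Censored quantile regression

The survival time $T$ and censoring time $C$ are independent given $Z\in\mathbb R^p$, where $Z_1=1$. Put $V=\log\min(T,C)$ and $\Delta=1\{T\le C\}$. We observe independent copies $O_1,\dots,O_n$ of $O=(V,\Delta,Z)$, whose law $P$ may depend on $n$. The conditional $\tau$-quantile of $\log T$ is
$$\theta(\tau)=Z^{\top}\beta^*(\tau),\qquad 0<\tau<1 .$$
Fix $\mathcal T=[\nu,\tau_U]\subset(0,1)$ and a grid $\nu=\tau_0<\dots<\tau_m=\tau_U$. Write
$$N(t)=1\{V\le t,\Delta=1\},\quad R(t)=1\{V\ge t\},\quad H(u)=-\log(1-u),\quad h_l=H(\tau_{l+1})-H(\tau_l).$$

Let $\mathbb P$ denote the average over a sample of size $n'\in\{n/2,n\}$. For a set $S$ of covariates, the estimates $\acute\beta_0,\dots,\acute\beta_m\in\mathbb R^S$ are found in turn, with $\acute\beta_k$ minimizing the convex function
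$$\ell_k(\beta)=\mathbb P\Big[\Delta(Z_S^{\top}\beta-V)_+-Z_S^{\top}\beta\Big\{\nu+\sum_{l<k}h_lR(Z_S^{\top}\acute\beta_l)\Big\}\Big].$$
Any minimizer may be used, and we set $\acute\beta_k=0$ if none exists. A subgradient of $\ell_k$ is the estimating function
$$U_k(\beta)=\mathbb P\Big[Z_S\Big\{N(Z_S^{\top}\beta)-\nu-\sum_{l<k}h_lR(Z_S^{\top}\acute\beta_l)\Big\}\Big].$$
The term $\nu$ is the usual initialization; see Remark 3 of FZHL and equation (2) of He et al. (2022). Functions defined on the grid are extended to $\mathcal T$ as right-continuous step functions.

### 2.2 Fused-HDCQR estimator

Fix a coordinate $j$ and let $n$ be even.

1. Draw subsets $I_1,\dots,I_B$ of $\{1,\dots,n\}$ of size $n/2$, uniformly and independently of one another and of the data.
2. Apply a selection rule to the unordered sample $\{O_i:i\notin I_b\}$, obtaining $\widehat S^b$. Fit the model $\widehat S^b\cup\{j\}$ to $\{O_i:i\in I_b\}$, and call its $j$th coefficient $\widetilde\beta_j^b(\tau)$.
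3. Set $\widehat\beta_j(\tau)=B^{-1}\sum_b\widetilde\beta_j^b(\tau)$.

We take $B=O(n)$, as in Remark 4 of FZHL. The tuning parameter in their condition (A4) is treated as a given, non-random sequence.

## 3 Theoretical Studies

### 3.1 Notation and regularity conditions

We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_P$ for the $L^2(P)$ norm. Weak convergence of processes refers to the supremum norm on $\mathcal T$. The conditions of FZHL are as follows.

**(A1)** The fraction of observations censored at or below $\theta(\nu)$ is at most $cn^{-1/2}$ for large $n$.

**(A2)** $\|Z\|_\infty\le1$ and $E|V|<\infty$.

**(A3)** The functions $F(t|Z)=P(V\le t|Z)$ and $G(t|Z)=E\{N(t)|Z\}$ have densities $f$ and $g$. Uniformly in $Z$ and $\tau\in\mathcal T$, their values at $\theta(\tau)$ lie in $[\underline f,\overline f]$ and $[\underline g,\overline g]$, both subsets of $(0,\infty)$. For $|t|\le\kappa$, each density changes by at most $A|t|$ between $\theta(\tau)$ and $\theta(\tau)+t$.

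**(A4)** $\log p=o(n^{1/2})$. Let $S^*$ be the union of the supports of $\beta^*(\tau)$ over $\mathcal T$. Both $S^*$ and the selected set $\widehat S$ have at most $K_1n^{c_1}$ elements, where $0\le c_1<1/3$. Also $P(S^*\not\subseteq\widehat S)\le K_2(p\vee n)^{-1-c_2}$, where $c_2>0$.

**(A5)** The coordinates of $\beta^*(\tau)$ and the function $P\{V>\theta(\tau)\}$ are Lipschitz with a common constant.

**(A6)** For unit vectors $a$ with at most $d=K_1n^{c_1}+1$ nonzero entries, $0<\lambda_{\min}\le E(a^{\top}Z)^2\le\lambda_{\max}$, and $E|a^{\top}Z|^3$ is uniformly bounded.

**(A7)** $\tau_k-\tau_{k-1}=c_0/n$.

The extra 1 in $d$ lets (A6) cover the appended covariate. We need (A1) only with probability tending to one. Chebyshev's inequality for the binomial count then gives
$$\pi_n:=P\{\Delta=0,\ \log C\le\theta(\nu)\}=O(n^{-1/2}).$$
Put $r=(d\log n/n)^{1/2}$. Since $c_1<1/3$,
$$dr\to0,\qquad n^{1/2}r^{3/2}\to0. \tag{1}$$

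Call $S$ *admissible* if $S^*\cup\{j\}\subseteq S$ and $|S|\le d$. Constants, including those hidden in $\lesssim$ and in "large $n$", do not depend on $n$, the admissible set or the grid index.

For admissible $S$, write $\theta_k=\theta(\tau_k)$ and
$$\xi_k=Z_S\Big\{N(\theta_k)-\nu-\sum_{l<k}h_lR(\theta_l)\Big\},$$
$$\mathbf G_k=E\{g(\theta_k|Z)Z_SZ_S^{\top}\},\qquad \mathbf F_k=E\{f(\theta_k|Z)Z_SZ_S^{\top}\}.$$
The eigenvalues of $\mathbf G_k$ are at least $\underline g\lambda_{\min}$, and $\|\mathbf F_k\|\le\overline f\lambda_{\max}$. Define the influence vectors $\phi_k=\phi_k(O)$ recursively by
$$\mathbf G_k\phi_k+\sum_{l<k}h_l\mathbf F_l\phi_l=-\xi_k. \tag{2}$$
Their $j$th coordinate has centered part and scaled bias
$$\psi_S(\tau_k;O)=(\phi_k-E\phi_k)_j,\qquad \mu_S(\tau_k)=n^{1/2}(E\phi_k)_j .$$
Finally, let $S_b=\widehat S^b\cup\{j\}$ if $S^*\subseteq\widehat S^b$, and let $S_b=S^*\cup\{j\}$ otherwise. Thus $S_b$ is always admissible.

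### 3.2 Theoretical properties

We begin with a fixed model.

**Theorem 1** (Representation with a diverging number of covariates). *Assume (A1)–(A7), and let $S$ be admissible. For large $n$, with probability at least $1-n^{-3}$, every $\ell_k$ has a minimizer, and every choice of minimizers satisfies*
$$\max_k\|\mathbb P\phi_k\|\lesssim r,\qquad \max_k\|\acute\beta_k-\beta_S^*(\tau_k)-\mathbb P\phi_k\|\lesssim r^{3/2}.$$

This includes the consistency rate in Theorem 1 of FZHL. For the fused estimator, define
$$W_n(\tau)=\frac1B\sum_{b=1}^B\frac2{\sqrt n}\sum_{i\in I_b}\psi_{S_b}(\tau;O_i).$$

**Theorem 2** (Representation and tightness after fusing). *Under (A1)–(A7),*
$$\sup_{\tau\in\mathcal T}\Big|\sqrt n\{\widehat\beta_j(\tau)-\beta^*_j(\tau)\}-W_n(\tau)-\frac1B\sum_b\mu_{S_b}(\tau)\Big|=O_p(n^{1/2}r^{3/2})=o_p(1).$$
*Moreover, $W_n$ is uniformly within $o_p(1)$ of a sequence of processes that is tight in $C(\mathcal T)$.*

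To identify the limit, let $\bar\psi=\sum_SP(S_1=S)\psi_S$, a non-random function. We add the following condition.

**(A8)** For all $\tau,\tau'\in\mathcal T$:

- **(a)** $\gamma_n(\tau):=E\big\|B^{-1}\sum_b\psi_{S_b}(\tau;\cdot)-\bar\psi(\tau;\cdot)\big\|_P^2\to0$;
- **(b)** $E\{\bar\psi(\tau;O)\bar\psi(\tau';O)\}\to\Sigma(\tau,\tau')$;
- **(c)** $E\sup_{u\in\mathcal T}|\mu_{S_1}(u)|\to0$.

Part (a) is an $L^2$ analogue of the conditions of Wang et al. (2020) and Vazquez and Nan (2023). It concerns only the average over splits, so the selected sets need not converge. Part (b) specifies the limiting covariance when the model changes with $n$. By Lemma 1, part (c) holds if $\pi_n=o\{(nd)^{-1/2}\}$, and in particular if there is no censoring below the $\nu$-quantile.

**Theorem 3** (Weak convergence). *Assume (A1)–(A8), with $B$ fixed or $B\to\infty$, and put $c_B=1+\lim B^{-1}$. Then*
$$\sqrt n\{\widehat\beta_j(\tau)-\beta_j^*(\tau)\},\qquad\tau\in\mathcal T,$$
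*converges weakly to a continuous mean zero Gaussian process with covariance $c_B\Sigma$.*

Condition (A8) can be verified in two familiar settings.

**Corollary 1.** *Assume (A1)–(A7) and one of the following.*

1. *There is a non-random admissible $S_0$ with $P(\widehat S\cup\{j\}=S_0)\to1$.*
2. *With $S_0=S^*\cup\{j\}$, the covariates outside $S_0$ have mean zero and are jointly independent of $(T,C,Z_{S_0})$.*

*Then (A8a) holds. If also $S_0$ and the law of $(T,C,Z_{S_0})$ do not change with $n$, then all of (A8) holds.*

The first setting covers consistent selection. The second allows any selection rule satisfying (A4).

*Remark 1.* The proof of Theorem 3 gives joint convergence for finitely many coordinates when their cross-covariances also converge. With all weights $w_i$ in that proof set to one, it gives weak convergence of the full-sample fit on a given admissible $S$, provided $\psi_S$ and $\mu_S$ satisfy (A8b) and (A8c).

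## 4 Counterexamples

Each example satisfies (A1)–(A7) and contradicts the printed theorem at the single level $\tau=\nu$. In each, $B$ may be fixed or tend to infinity. Write $w_i=2B^{-1}\sum_b1\{i\in I_b\}$.

**Example 1** (A non-Gaussian limit). Let $\log T$ be uniform on $(0,1)$, and let $\log C=2$. Take independent symmetric signs $\omega_2,\dots,\omega_p$, independent of $T$, where $p\ge3$ and $\log p=o(n^{1/2})$. Set $Z_3=(\omega_2+\omega_3)/2$, and $Z_l=\omega_l$ for the other $l\ge2$.

Then $\beta^*(\tau)=(\tau,0,\dots,0)^{\top}$, no observation is censored, and $f=g=1$ on $(0,1)$. The eigenvalues of $EZZ^{\top}$ are $1$ and $(3\pm\sqrt5)/4$, and $E(a^{\top}Z)^4\le3\{E(a^{\top}Z)^2\}^2$.

Put $\sigma^2=\nu(1-\nu)$ and $\varepsilon=\{\nu-N(\nu)\}/\sigma$. Select $\{1,3\}$ if the sum of $\omega_{3i}\varepsilon_i$ over the selection half is positive, and select $\{1\}$ otherwise. This rule thresholds an observable score, since $\omega_3=2Z_3-Z_2$. It always retains $S^*=\{1\}$. Thus (A1)–(A7) hold with $c_1=0$ and, for example, $c_0=\tau_U-\nu$.

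Take $j=2$. Equation (2) at $k=0$ gives zero bias and
$$\psi_{\{1,2\}}(\nu;O)=\sigma\omega_2\varepsilon,\qquad \psi_{\{1,2,3\}}(\nu;O)=\sigma(\omega_2-\omega_3)\varepsilon .$$
Let $\chi(x,y)=(x+y)1\{y<x\}$ and
$$\zeta_0=n^{-1/2}\sum_{i=1}^n\omega_{3i}\varepsilon_i,\qquad \zeta_b=n^{-1/2}\Big(\sum_{i\in I_b}-\sum_{i\notin I_b}\Big)\omega_{3i}\varepsilon_i .$$
Covariate 3 is selected in split $b$ exactly when $\zeta_b<\zeta_0$. Hence Theorem 2 gives
$$\frac{\sqrt n\,\widehat\beta_2(\nu)}{\sigma}=\frac1{\sqrt n}\sum_iw_i\omega_{2i}\varepsilon_i-\frac1B\sum_b\chi(\zeta_0,\zeta_b)+o_p(1). \tag{3}$$

Apply the central limit theorem given the splits. We have $E\omega_2\omega_3=0$, and $|I_b\cap I_{b'}|/n\to1/4$ in probability for $b\ne b'$. Together with (6) below, this shows that the first term of (3) and any fixed number of the $\zeta$'s converge jointly to independent centered normal variables. The limits $\zeta_0^\infty,\zeta_1^\infty,\dots$ have unit variance.

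If $B$ is fixed, the average in (3) converges to $B^{-1}\sum_b\chi(\zeta^\infty_0,\zeta^\infty_b)$. This variable is not constant. It has an atom at zero, because it vanishes whenever $\zeta^\infty_0$ is the smallest of the $B+1$ variables.

If $B\to\infty$, let $\Phi$ be the standard normal distribution function and put
$$\bar\chi(x)=E\chi(x,\zeta_1^\infty)=x\Phi(x)-\Phi'(x).$$
The variables $D_b=\chi(\zeta_0,\zeta_b)-\bar\chi(\zeta_0)$ are exchangeable and have bounded fourth moments. The joint normal limit gives $ED_1D_2\to0$, so $E(B^{-1}\sum_bD_b)^2\to0$. The average in (3) therefore converges to $\bar\chi(\zeta_0^\infty)$, which is bounded below and not constant.

In both cases, the limit of (3) is a normal variable minus an independent non-normal one. Cramér's (1936) theorem states that if a sum of two independent variables is normal, then each is normal or constant. **The limit of (3) is therefore not normal.** The average in (3) is the contribution of a falsely selected covariate. It does not vanish, which is why the comparison with an oracle fails.

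**Example 2** (No limit). In the same model, select $\{1\}$ when $n/2$ is even and $\{1,3\}$ when $n/2$ is odd. Along these two subsequences, $\sqrt n\,\widehat\beta_2(\nu)$ has normal limits with variances $c_B\sigma^2$ and $2c_B\sigma^2$. Condition (A8b) excludes this.

**Example 3** (A nonzero mean). Keep $T$ and $Z$, always select $\{1\}$, and take $j=1$. Independently, let $\log C$ be uniform on $(-2,-1)$ with probability $n^{-1/2}$, and equal to 2 otherwise. Then (A1) holds with $c=2$, and $f=g=1-n^{-1/2}$ on $(0,1)$. Since
$$\mu_{\{1\}}(\nu)=\frac{\nu}{1-n^{-1/2}}\to\nu,$$
the limit at $\tau=\nu$ has mean $\nu$. Condition (A8c) excludes this.

## 5 Conclusions

The conditions of FZHL imply a uniform linear representation of Fused-HDCQR and tightness of its centered part throughout the range $c_1<1/3$. Our proof does not use (A5). Sure screening does not, however, control how false selections change the influence function, and this can destroy normality even with many splits.

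Condition (A8) restores the Gaussian conclusion, although we do not claim that it is necessary. We leave open whether (A8a) holds for particular penalized selectors under correlated designs, and how tuning by cross-validation on the full sample affects the limit.

## Appendix A: Proofs of the Main Results

We use the discrete Gronwall inequality, which follows by induction. For nonnegative numbers,
$$x_k\le x+K\sum_{l<k}h_lx_l\ \text{ for all }k\quad\Longrightarrow\quad x_k\le x\prod_{l<k}(1+Kh_l)\le xe^{KH(\tau_U)}. \tag{4}$$

**Proof of Theorem 1.** Put $u_k=\mathbb P\phi_k$. Averaging (2) gives
$$\mathbf G_ku_k+\sum_{l<k}h_l\mathbf F_lu_l=-\mathbb P\xi_k.$$
On the event of Lemma 2(i), inequality (4) yields $\max_k\|u_k\|\le K_3r$. Intersect this event with that of Lemma 2(ii) for $M=K_3+1$. The intersection has probability at least $1-n^{-3}$.

Let $\bar\beta_k=\beta_S^*(\tau_k)+u_k$ and $x_k=\|\acute\beta_k-\bar\beta_k\|$. If $x_l\le r$ for all $l<k$ and $\|v\|\le r$, Lemma 2(ii) gives
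$$\begin{aligned}
U_k(\bar\beta_k+v)&=\mathbb P\xi_k+\mathbf G_k(u_k+v)+\sum_{l<k}h_l\mathbf F_l(u_l+\acute\beta_l-\bar\beta_l)+O(r^{3/2})\\
&=\mathbf G_kv+\sum_{l<k}h_l\mathbf F_l(\acute\beta_l-\bar\beta_l)+O(r^{3/2}),
\end{aligned}$$
where the remainder is bounded in norm. Hence, for a constant $K_4$,
$$v^{\top}U_k(\bar\beta_k+v)\ge\underline g\lambda_{\min}\|v\|\Big\{\|v\|-\frac{K_4}2\Big(r^{3/2}+\sum_{l<k}h_lx_l\Big)\Big\}. \tag{5}$$

Define radii recursively by $\rho_k=K_4(r^{3/2}+\sum_{l<k}h_l\rho_l)$. By (4), $\rho_k\lesssim r^{3/2}$, so $\rho_k\le r$ for large $n$.

Suppose that $x_l\le\rho_l$ for all $l<k$, which is vacuous at $k=0$. Then the right side of (5) is positive on the sphere $\|v\|=\rho_k$. For such $v$ and every $t>1$, the subgradient inequality gives
$$\ell_k(\bar\beta_k+tv)\ge\ell_k(\bar\beta_k+v)+(t-1)v^{\top}U_k(\bar\beta_k+v)>\ell_k(\bar\beta_k+v).$$
Thus the continuous function $\ell_k$ attains its minimum, and every minimizer lies within $\rho_k$ of $\bar\beta_k$. This proves $x_k\le\rho_k$ and completes the induction. ∎

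**Proof of Theorem 2.** Given $I_b$ and the observations outside it, $S_b$ is fixed and the observations in $I_b$ are independent with law $P$. Theorem 1 therefore applies to each split. By (A4), the probability that it fails for some $b$, or that some $S_b$ differs from the set actually used, is
$$O\{B(n^{-3}+n^{-1-c_2})\}=o(1).$$
Averaging the $j$th coordinates proves the representation on the grid. Within a grid cell, $\beta_j^*$ changes by $O(n^{-1})$ by Lemma 1(ii), so the representation holds on $\mathcal T$.

For tightness we use Rosenthal's (1970) inequality: centered i.i.d. variables satisfy
$$E\Big|\sum_{i\le n'}x_i\Big|^3\lesssim(n'Ex_1^2)^{3/2}+n'E|x_1|^3.$$
Apply it to each split under the same conditioning, using Lemma 1(iii). Then average over splits by the triangle inequality in $L^3$. For distinct grid points,
$$E|W_n(\tau)-W_n(\tau')|^3\lesssim|\tau-\tau'|^{3/2}+n^{-1/2}|\tau-\tau'|\lesssim|\tau-\tau'|^{3/2},$$
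because $|\tau-\tau'|\ge c_0/n$. Likewise, $E|W_n(\nu)|^3\lesssim1$.

The linear interpolant of $W_n$ satisfies the same increment bound at all pairs of points. Within a cell this follows by linearity, and across cells by the triangle inequality. Continuous processes with these two moment bounds are tight in $C(\mathcal T)$, by Kolmogorov's criterion (Billingsley, 1968, Theorem 12.3). The distance from $W_n$ to its interpolant is at most the interpolant's modulus of continuity at $c_0/n$, which is $o_p(1)$ by tightness. ∎

**Proof of Theorem 3.** By Theorem 2 and (A8c), it suffices to find the finite dimensional limits of $W_n$. By Lemma 3 and (A8a), we may replace $W_n$ by
$$\overline W_n(\tau)=n^{-1/2}\sum_{i=1}^nw_i\bar\psi(\tau;O_i),\qquad w_i=\frac2B\sum_b1\{i\in I_b\}\in[0,2].$$
We condition on these weights, as in Fava (2025). For $b\ne b'$, the hypergeometric variable $|I_b\cap I_{b'}|$ has mean $n/4$ and variance $O(n)$. Hence
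$$\frac1n\sum_iw_i^2=\frac4{nB^2}\sum_{b,b'}|I_b\cap I_{b'}|=1+\frac1B+O_p(n^{-1/2}). \tag{6}$$
Given the splits, any fixed linear combination of values of $\overline W_n$ is a sum of independent centered variables. Their third absolute moments sum to $O(n^{-1/2})$, by Lemma 1(iii) and Jensen's inequality. By (6) and (A8b), the conditional covariances converge in probability to $c_B\Sigma$. Lyapunov's theorem and the Cramér–Wold device complete the proof. ∎

**Proof of Corollary 1.** In both settings,
$$E\|\psi_{S_1}(\tau;\cdot)-\psi_{S_0}(\tau;\cdot)\|_P^2\to0.$$
In the first, this follows from $\|\psi_S(\tau;\cdot)\|_P\lesssim1$. In the second, $\mathbf G_k$ and $\mathbf F_k$ are block diagonal with respect to $S_0$ and $S\setminus S_0$, so (2) gives $\psi_S=\psi_{S_0}$. Jensen's inequality now gives (A8a) and $\|\bar\psi(\tau;\cdot)-\psi_{S_0}(\tau;\cdot)\|_P\to0$.

Suppose that $S_0$ and the law of $(T,C,Z_{S_0})$ are fixed. Then $\pi_n$ is constant, hence zero, and Lemma 1(i) gives (A8c).

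For (A8b), take $S=S_0$ and define $\mathbf G(\tau)$ and $\mathbf F(\tau)$ with $\theta(\tau)$ in place of $\theta_k$. These matrices do not depend on $n$, since they are the derivatives of $EZ_SN(Z_S^{\top}\beta)$ and $-EZ_SR(Z_S^{\top}\beta)$ at $\beta_S^*(\tau)$. By (2) and the bounds in the proof of Lemma 1, the step function $\phi^{(n)}$ with values $\phi_k$ satisfies
$$\mathbf G(\tau)\phi^{(n)}(\tau)+\int_\nu^\tau\mathbf F(u)\phi^{(n)}(u)\,dH(u)=-Z_S\Big\{N(\theta(\tau))-\nu-\int_\nu^\tau R(\theta(u))\,dH(u)\Big\}$$
up to an error whose $L^2$ norm is $O(n^{-1/2})$ uniformly in $\tau$. Subtract these equations for two sample sizes. The integral form of Gronwall's inequality shows that $\phi^{(n)}(\tau)$ is Cauchy in $L^2$, so its covariances converge. ∎

## Appendix B: Lemmas and Proofs

By (A3), we may shrink $\kappa$ so that $g\ge\underline g/2$ and $f,g\lesssim1$ within distance $\kappa$ of each $\theta(\tau)$, $\tau\in\mathcal T$. We also use $\|Z_S\|\le d^{1/2}$, $h_l\lesssim n^{-1}$ and $m\lesssim n$. Conditions (A1)–(A7) are in force throughout.

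**Lemma 1.** *For admissible $S$, unit vectors $a$ and $s\in\{2,3\}$:*

*(i) $\|E\xi_k\|+\|E\phi_k\|\lesssim d^{1/2}\pi_n+n^{-1}$;*

*(ii) $\|\beta^*(\tau)-\beta^*(\tau')\|\lesssim|\tau-\tau'|$ on $\mathcal T$, and $\|\mathbf G_k-\mathbf G_l\|+\|\mathbf F_k-\mathbf F_l\|\lesssim|\tau_k-\tau_l|$;*

*(iii) $E|a^{\top}\phi_k|^s\lesssim1$ and $E|a^{\top}(\phi_k-\phi_l)|^s\lesssim|\tau_k-\tau_l|$.*

**Proof.** Condition on $Z$. Let $F_T$ be the distribution function of $\log T$, and put $\bar F_C(t)=P(\log C\ge t|Z)$. Conditional independence gives $dG=\bar F_C\,dF_T$.

Since $g>0$ just to the right of $\theta(\tau_U)$, we have $\bar F_C(\theta(\tau_U))>0$. Since $G$ has no atoms, $F_T$ is therefore continuous at $\theta(\tau)$, and $F_T(\theta(\tau))=\tau$ for $\tau\in\mathcal T$. It follows that
$$G(\theta(\tau))=\int_0^\tau\bar F_C(\theta(u))\,du,\qquad y(\tau):=E\{R(\theta(\tau))|Z\}=(1-\tau)\bar F_C(\theta(\tau)). \tag{7}$$

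(i) Write $\xi_k=Z_Se_k$, where the scalars $e_k$ are uniformly bounded. By (7),
$$E(e_k|Z)=\{G(\theta_0)-\nu\}+\sum_{l<k}\int_{\tau_l}^{\tau_{l+1}}\{y(u)-y(\tau_l)\}\,dH(u).$$
The first term equals $-P(\log T\le\theta_0,\Delta=0|Z)$, whose mean absolute value is at most $\pi_n$. The sum is at most $\max_lh_l$ in absolute value, because $y$ is monotone with values in $[0,1]$. With (A2) and (A6), this bounds $E\xi_k$. Taking expectations in (2) and applying (4) bounds $E\phi_k$.

(ii) For $\tau<\tau'$, equation (7) gives
$$\tau'-\tau\ge G(\theta(\tau'))-G(\theta(\tau))\ge(\underline g/2)\min\{\theta(\tau')-\theta(\tau),\kappa\}.$$
Thus $\theta$ has Lipschitz constant $2/\underline g$ on short intervals, and hence on $\mathcal T$. By (A3), $g(\theta(\tau)|Z)$ and $f(\theta(\tau)|Z)$ are also Lipschitz, uniformly in $Z$. The eigenvalue bounds in (A6) give the claims.

(iii) For a random vector $x$, put $[x]_s=\sup_{\|a\|=1}(E|a^{\top}x|^s)^{1/s}$. This is a norm, and $[\mathbf Mx]_s\le\|\mathbf M\|[x]_s$ for non-random matrices $\mathbf M$. Since $[\xi_k]_s\lesssim1$, equations (2) and (4) give $[\phi_k]_s\lesssim1$.

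For $l<k$, we have $|e_k-e_l|\le N(\theta_k)-N(\theta_l)+H(\tau_k)-H(\tau_l)$. By (7) and boundedness, $E(|e_k-e_l|^s|Z)\lesssim\tau_k-\tau_l$. Hence $[\xi_k-\xi_l]_s\lesssim(\tau_k-\tau_l)^{1/s}$. Subtracting two instances of (2) gives
$$\mathbf G_k(\phi_k-\phi_l)=-(\xi_k-\xi_l)-(\mathbf G_k-\mathbf G_l)\phi_l-\sum_{l\le i<k}h_i\mathbf F_i\phi_i.$$
The last two terms have $[\cdot]_s$ norm $O(\tau_k-\tau_l)$, which proves the increment bound. ∎

**Lemma 2.** *Let $S$ be admissible and fix $M\ge1$. For large $n$, each of the following holds with probability at least $1-n^{-4}$.*

*(i) $\max_k\|\mathbb P\xi_k\|\lesssim r$.*

*(ii) For all $k$ and all $\|v\|\le Mr$, with constants depending on $M$,*
$$\big\|\mathbb PZ_S\{N(\theta_k+Z_S^{\top}v)-N(\theta_k)\}-\mathbf G_kv\big\|\lesssim r^{3/2},$$
$$\big\|\mathbb PZ_S\{R(\theta_k+Z_S^{\top}v)-R(\theta_k)\}+\mathbf F_kv\big\|\lesssim r^{3/2}.$$

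**Proof.** Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10) implies that if $|x|\le u$ and $Ex^2\le\sigma^2$, then
$$P\big\{|\mathbb Px-Ex|>\sigma\sqrt{2t/n'}+ut/n'\big\}\le2e^{-t}.$$
Consider $\exp\{O(d\log n)\}$ such variables with $u\lesssim d^{1/2}$, and take $t$ to be a large multiple of $d\log n$. With probability at least $1-n^{-4}$, all of them satisfy
$$|\mathbb Px-Ex|\lesssim\sigma r+d^{1/2}r^2\lesssim\sigma r+r^{3/2}, \tag{8}$$
where the last step uses (1).

Let $\mathcal A$ be a $1/2$-net of the unit sphere in $\mathbb R^S$ with at most $5^d$ points. Then $\|z\|\le2\max_{a\in\mathcal A}|a^{\top}z|$ for every $z$. Part (i) follows by applying (8) to the variables $a^{\top}\xi_k$, with $\sigma\lesssim1$, and using Lemma 1(i).

For (ii), cover the ball $\|v\|\le Mr$ by a net of mesh $1/(n\sqrt d)$ with $\exp\{O(d\log n)\}$ points. Let $v'$ be the net point nearest to $v$, and let $w$ be the positive or negative part of $a^{\top}Z_S$, $a\in\mathcal A$. Since $N$ is monotone, $x=w\{N(\theta_k+Z_S^{\top}v)-N(\theta_k)\}$ lies between
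$$x^{\pm}=w\{N(\theta_k+Z_S^{\top}v'\pm n^{-1})-N(\theta_k)\}.$$
All shifts are at most $Md^{1/2}r+n^{-1}$, which is below $\kappa$ for large $n$. The density bound, Hölder's inequality and (A6) give
$$E(x^+-x^-)\lesssim n^{-1},\qquad E(x^{\pm})^2\lesssim E\{w^2(|Z_S^{\top}v'|+n^{-1})\}\lesssim r.$$
Applying (8) to the finitely many $x^\pm$ shows that $|\mathbb Px-Ex|\lesssim r^{3/2}$, simultaneously in $w$, $k$ and $v$. So the first empirical mean in (ii) is within $O(r^{3/2})$ in norm of its expectation.

By (A3), in any unit direction $a$ this expectation differs from $\mathbf G_kv$ by at most
$$(A/2)\,E\{|a^{\top}Z_S|(Z_S^{\top}v)^2\}\lesssim r^2.$$
The same argument applies to the increasing function $1-R$, whose conditional mean is $F$. We include its brackets in the same application of (8). ∎

The last lemma shows that stability is needed only for the average over splits.

**Lemma 3.** *For each $\tau$, $E\{W_n(\tau)-\overline W_n(\tau)\}^2\lesssim\gamma_n(\tau)+\gamma_n(\tau)^{1/2}$.*

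**Proof.** Suppress $\tau$. Put $\delta_b=\psi_{S_b}-\bar\psi$ and $\eta_b=2n^{-1/2}\sum_{i\in I_b}\delta_b(O_i)$, so that $W_n-\overline W_n=B^{-1}\sum_b\eta_b$. Conditioning on $I_1$ and the selection half gives $E\eta_1^2=2E\|\delta_1\|_P^2\lesssim1$.

Let $E^*$ denote expectation over splits with the data held fixed. Since the splits are i.i.d.,
$$\gamma_n=B^{-1}E\|\delta_1\|_P^2+(1-B^{-1})E\|E^*\delta_1\|_P^2,$$
$$E(W_n-\overline W_n)^2=2B^{-1}E\|\delta_1\|_P^2+(1-B^{-1})E(E^*\eta_1)^2.$$
It therefore suffices to prove $E(E^*\eta_1)^2\lesssim(E\|E^*\delta_1\|_P^2)^{1/2}$.

Use the Hoeffding (1948) decomposition $\delta_1=\sum_{J:J\cap I_1=\emptyset}\delta_J$. Here $\delta_J$ depends only on $(O_i)_{i\in J}$ and has mean zero in each of these arguments. It does not depend on the split, because the selection rule is symmetric. It is also centered in its evaluation point, being a linear combination of the $\psi_S$.

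Put $\sigma_J^2=E\|\delta_J\|_P^2$ and $\alpha_J=P(J\cap I_1=\emptyset)\le2^{-|J|}$. Orthogonality gives
$$E\|\delta_1\|_P^2=\sum_J\alpha_J\sigma_J^2,\qquad E\|E^*\delta_1\|_P^2=\sum_J\alpha_J^2\sigma_J^2.$$
Moreover,
$$E^*\eta_1=\frac2{\sqrt n}\sum_J\sum_{i\notin J}P(J\cap I_1=\emptyset,\ i\in I_1)\,\delta_J(O_i).$$
Two terms in this sum are orthogonal unless they have the same set $J\cup\{i\}$, and each such set arises from $|J|+1$ pairs. Two applications of the Cauchy–Schwarz inequality give
$$E(E^*\eta_1)^2\le4\sum_J(|J|+1)\alpha_J^2\sigma_J^2\le4\Big(\sum_J\alpha_J^2\sigma_J^2\Big)^{1/2}\Big(\sum_J(|J|+1)^2\alpha_J^2\sigma_J^2\Big)^{1/2}.$$
The last factor is bounded, since $(|J|+1)^2\alpha_J\le9/4$ and $\sum_J\alpha_J\sigma_J^2\lesssim1$. ∎
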